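\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rz}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rd}{round}

\title{Subspace methods for min--max problems:\\ optimal complexity with linear storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linear systems, conjugate gradient methods profit from spectral decay and from isolated large eigenvalues while storing only a few vectors. We show that Jacobian-free methods can do the same, globally, on nonlinear Lipschitz monotone equations in $\Rz^n$. The singular values are replaced by secant widths $L_0\ge L_1\ge\cdots$. Let $R$ bound the initial distance to a solution. For every width profile, the deterministic complexity of reaching residual $\eps$ is, up to absolute constants,
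$1+\inf_{\tau>0}\{\tau R/\eps+\sum_j\log_+(L_j/\tau)\}$.
For every profile that tends to zero, a randomized method attains this count while storing $O(n)$ numbers plus an amount independent of $n$. If there are $k$ unknown stiff directions and no further decay, a deterministic method with $\widetilde O(n+k^2)$ bits of storage needs $\widetilde O(k^2(1+L_kR/\eps))$ evaluations. The Lipschitz constant enters this bound only through logarithms, although the stiff subspace is never stored. No continuity of the Jacobian is assumed.
\end{abstract}

\section{Introduction}

For a smooth convex--concave function $\Phi$, the saddle points of $\min_u\max_v\Phi(u,v)$ are the solutions of
\begin{equation}\label{e.ME}
E(x)=0,\qquad x\in\Rz^n,
\end{equation}
with $x=(u,v)$ and $E=(\nabla_u\Phi,-\nabla_v\Phi)$. We study \eqref{e.ME} for any operator $E$ that is monotone and $L$-Lipschitz and has a zero $x^*$ with $\|x^*-x_0\|\le R$. A method evaluates $E$ at points of its choice and must find $x$ with $\|E(x)\|\le\eps$.

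When $n$ is large, directions of conjugate gradient ({\tt CG}) type are popular for \eqref{e.ME}. The motivation comes from linear systems. There {\tt CG} needs only $O(n)$ storage, and its speed depends on the whole spectrum, so that a few large eigenvalues cost little \cite{AL}. We ask whether this combination is possible for nonlinear monotone equations. The related work falls into four groups.

\paragraph{(i) Methods with fixed step size.}
The extragradient method \cite{Kor} and its anchored version \cite{YR} store a few vectors. The latter needs $O(LR/\eps)$ evaluations, which is optimal in high dimension if only the Lipschitz constant is restricted \cite{Nem,YR}. One stiff direction is enough to make this bound large.

\paragraph{(ii) Projection methods with subspace directions.}
Many methods combine {\tt CG}-type directions with the hyperplane projection of Solodov and Svaiter \cite{SS}. Our starting point is the work of Kimiaei, Shabani and Breu\ss\ \cite{KSB}, who obtain $O(\eps^{-2})$ evaluations for all directions that obey an angle condition and a scaling rule. No choice of directions improves this order in their framework. Indeed, let $E(x)=2\eps(x_2,-x_1)$ in the plane and $\|x_0\|=1$. Every separating line passes through the origin and every step has length at most $\|E(x_\ell)\|$. Hence $\|x_{\ell+1}\|^2\ge(1-4\eps^2)\|x_\ell\|^2$, and $\Omega(\eps^{-2})$ steps are needed.

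\paragraph{(iii) Methods that use the spectrum.}
Karmarkar, O'Carroll and Sidford \cite[Theorem~1.5]{KOS} reach gap $\eps$ in $O(\eps^{-p/(p+1)})$ matrix--vector products for bilinear games with bounded Schatten $p$-norm. Jiang and Mokhtari \cite{JM} improve on extragradient for nonlinear equations, with a dimension-dependent bound that requires a Lipschitz Jacobian. The spectral bounds of Liu et al.\ \cite{Liu} for nonquadratic minimization require a Lipschitz Hessian. Kelner et al.\ \cite{BSLS} use linear storage to minimize sums of well-conditioned convex functions on unknown orthogonal subspaces, at a cost exponential in the number of scales.

\paragraph{(iv) Cutting planes and storage.}
The center-of-gravity method depends logarithmically on $1/\eps$ but linearly on $n$ \cite{NY}. The transition to dimension-free rates is determined for several oracle problems in \cite{AllDim}. Cutting-plane methods of optimal complexity store order $n^2$ numbers or more, and restricting the storage can provably increase the number of evaluations \cite{WS,MSSV}.

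\section{Our contribution}

A \emph{secant pair} of $E$ is a pair $s=x'-x$, $y=E(x')-E(x)$. The \emph{$k$th secant width} $L_k=L_k(E)$ is the least $\sigma\ge0$ for which some subspace $V$ of dimension at most $k$ satisfies
\begin{equation}\label{e.width}
\dist(y,V)^2\le\sigma\,y^Ts+\sigma^2\|s\|^2\qquad\text{for all secant pairs }(s,y).
\end{equation}
The minimum exists by compactness. The widths are nonincreasing, $L_0\le L$, $L_n=0$, and $E$ is $2L_0$-Lipschitz. For affine $E$ they agree with the singular values up to a factor $2$ (Section~\ref{s.ass}). None of our methods is told the subspaces. With $\log_+=\max\{0,\log\}$, put
\begin{equation}\label{e.C}
\cD(\tau)=\sum_{j\ge0}\log_+\frac{L_j}{\tau},\qquad
\cC=\inf_{\tau>0}\Big\{\frac{\tau R}{\eps}+\cD(\tau)\Big\}.
\end{equation}
Constants in $O(\cdot)$ are absolute unless indicated by a subscript. Storage means the data retained between evaluations, as in \cite{WS}.

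\medskip\noindent
(i) {\bf Optimal complexity with linear storage.}
If the widths obey a bound that tends to zero, then $O(1+\cC)$ evaluations suffice with $O(n)$ stored numbers plus a term independent of $n$ (Theorem~\ref{t.sketch}). The method is randomized. For a class of nonlinear convex--concave empirical risks it needs $O(\eps^{-2/3})$ evaluations (Corollary~\ref{c.risk}).

\medskip\noindent
(ii) {\bf Stiff directions with linear storage.}
Without any decay beyond $L_k$, a deterministic method needs $\widetilde O(k^2(1+L_kR/\eps))$ evaluations and $\widetilde O(n+k^2)$ bits (Theorem~\ref{t.sparse}). A basis of $V$ would occupy $nk$ numbers. The method instead builds a subspace of sparse vectors that is only weakly correlated with $V$.

\medskip\noindent
(iii) {\bf The exact order of the complexity.}
One deterministic method, which knows only $x_0$, $R$ and $\eps$, needs $O(1+\cC)$ evaluations on every operator (Theorem~\ref{t.upper}). For every profile of widths, no deterministic method does better by more than an absolute factor (Theorem~\ref{t.lower}). This is the sense of ``optimal'' in (i).

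\medskip
Several ingredients are known. The successive regularization follows \cite{AZ,CL}. Log-determinant estimates for exponential weights and quadratic surrogate losses come from online learning \cite{KN,EK}. The sketch is a balanced CountSketch with the second-moment analysis of \cite{NN}, and optimization through a random embedding appears in \cite{REMBO}. Eliminating a small subspace is deflation \cite{Nic}. Learning a direction from a failed extragradient test is done for bilinear games in \cite{KOS}. The lower bound uses a resisting oracle in the manner of \cite{NY}.

\section{The proposed subspace methods}

We write $\|v\|_M^2=v^TMv$. The orthogonal projectors onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$.

\subsection{Extragradient steps from a centroid}

Fix $\rho=1/20$, $\gamma=10^{-4}$ and $\nu=10^{-9}$, so that $\gamma\rho^2=250\nu$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=2+\max\{-1,\min\{1,t\}\}$. This function is increasing and convex, $\phi''\le1$, and
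\begin{equation}\label{e.phi}
|\phi(t)|\le3|t|,\qquad \phi(t)\le t\ \text{ for }t\le0,\qquad \phi(t)\ge2t+\frac{t^2}2-\frac{t^4}{32}.
\end{equation}
The method works in stages. Stage $i$ has an anchor $c_i$ and parameters $\mu_i=(9/8)^i\eps/(2R)$ and $R_i=2^{-i}R$. Let
\begin{gather*}
E_0(z)=E(z)+\mu_0(z-c_0),\qquad E_{i+1}(z)=E_i(z)+\frac{\mu_i}8(z-c_{i+1}),\\
q_i(z)=\nu\Big(\frac{\|z-c_i\|^2}{2R_i^2}-1\Big).
\end{gather*}
The operator $E_i$ is $\mu_i$-strongly monotone, and we denote its zero by $x_i^*$. The information collected so far is kept in a strongly convex function $F$ with Lipschitz gradient.

\medskip\noindent{\bf Algorithm 1.} {\bf Input:} $x_0$, $R$, $\eps$.
\begin{enumerate}
\item[(S0)] Set $i=0$, $c_0=x_0$ and $F=q_0$.
\item[(S1)] If $\|E(c_i)\|\le\eps$, return $c_i$. Otherwise set $\Lambda=0$.
\item[(S2)] Let $x$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-F}$. Evaluate $g=E_i(x)$, and return $x$ if $g=0$. Evaluate $\bar g=E_i(\bar x)$ at $\bar x=x-\frac{\rho}{16}\Sigma g/\|g\|_\Sigma$.
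\item[(S3)] Set $\eta=\rho/\max\{\|g\|_\Sigma,\|\bar g\|_\Sigma\}$, $\lambda=\gamma\eta\mu_iR_i^2$ and
\[
F^+(z)=F(z)+\gamma\phi\big(\eta g^T(z-x)\big)+\gamma\phi\big(\eta\bar g^T(z-\bar x)\big)+q_i(z).
\]
\item[(S4)] If $\min F^+<-(\Lambda+\lambda)/4$, \emph{accept}: replace $F$ by $F^+$ and $\Lambda$ by $\Lambda+\lambda$, and go to (S2).
\item[(S5)] Otherwise let $c_{i+1}$ be the $\lambda$-weighted mean of the points $x$ of this stage, including the current one. With $\hat z=\arg\min F$, replace $F$ by $z\mapsto F((z+\hat z)/2)+\Lambda/16$. Increase $i$ and go to (S1).
\end{enumerate}

By induction, the density is an isotropic Gaussian centered at $x_0$ in the directions orthogonal to the observed residuals. Thus every point lies in $x_0$ plus their span. After $T$ evaluations the state consists of $O(T)$ vectors.

\subsection{Compressing the residuals}\label{s.sketch}

Given an integer $B\le n$, partition the coordinates by a uniformly random permutation into $n'=\lceil n/B\rceil$ blocks of size at most $B$. Let $S\in\Rz^{n'\times n}$ have one row per block, with independent random signs on the block and zeros elsewhere. Then $S$ takes $O(n)$ storage and $\|S\|^2\le B$. The compressed method applies Algorithm~1 to the monotone operator
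\[
\widetilde E(z)=S\,E(x_0+S^Tz),
\]
with starting point $0$, radius $3R$ and tolerance $\eps/4$. If the result is $z$, it returns $x_0+S^Tz$.

\subsection{Deflation with a sparse subspace}

Here we take $x_0=0$ and $\eps<LR$. The method is given $k\ge1$ and a number $\tau$ with $\max\{L_k,\eps/R\}\le\tau\le L$. Put
\begin{gather*}
K=k(4+\lceil\log_2k\rceil),\qquad \alpha=\frac1{256K},\qquad \kappa=1+\frac L\tau,\\
N=\Big\lceil\frac{4\tau R}\eps\Big\rceil,\qquad \zeta=\frac{\eps}{14N\tau},\qquad \delta=\frac{\alpha^2\zeta}{16}.
\end{gather*}
Let $\rd$ denote rounding to the grid $(\delta/\sqrt n)\mathbb Z^n$. For a center $c$, the operator $A(x)=x-c+E(x)/\tau$ is $1$-strongly monotone and $\kappa$-Lipschitz. Given a subspace $U$, a \emph{subspace solve at $x$} returns $\tilde x$ and $g$ with
\begin{equation}\label{e.solve}
\tilde x\in x+U,\qquad \|P_UA(\tilde x)\|\le\delta/\kappa,\qquad g=P_U^\perp\rd(A(\tilde x)).
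\end{equation}
It is carried out by cutting planes in $U$, as described in the proof of Theorem~\ref{t.sparse}.

\medskip\noindent{\bf Algorithm 2.} {\bf Input:} $R$, $\eps$, $L$, $k$, $\tau$.
\begin{enumerate}
\item[(S0)] Set $t=0$, $x=c=0$ and $U=\{0\}$.
\item[(S1)] Obtain $\tilde x$ and $g$ by a subspace solve at $x$. If $\|g\|\le\zeta$, go to (S5).
\item[(S2)] Obtain $\bar g$ by a subspace solve at $\bar x=x-\alpha g$.
\item[(S3)] If $\|\bar g-g\|\le\|g\|/2$, replace $x$ by $\rd(x-\alpha\bar g)$ and go to (S1).
\item[(S4)] Otherwise let $d=(\bar g-g)/\|\bar g-g\|$. Form $b$ by keeping the $\lceil n/K\rceil$ entries of $d$ of largest modulus, each rounded to the nearest multiple of $1/n$. Add $b$ to the stored basis of $U$ and go to (S1).
\item[(S5)] If $t=N$, return $\tilde x$. Otherwise set $x=c=\rd(\frac{t+1}{t+2}\tilde x)$, increase $t$ and go to (S1), keeping $U$.
\end{enumerate}

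\section{Global convergence analysis}

Let $G$ be monotone, let $\mu>0$, and suppose $G(z)+\mu(z-c)=0$. For any $z'$, monotonicity places $z$ in the ball with diameter $[z',c-G(z')/\mu]$. Hence
\begin{equation}\label{e.res}
\|z-c\|\le\|z'-c\|+\|G(z')\|/\mu .
\end{equation}
In particular, $\|x_0^*-x_0\|\le R$. The analysis of Algorithm~1 uses the existence of $x^*$ only through this inequality.

\begin{lem}[Stages of Algorithm 1]\label{l.stage}
In every stage, $\|c_i-x_i^*\|\le R_i$ and $\|E(x_i^*)\|\le3\eps/4$, and $\min F\le-\Lambda/4$ whenever {\rm(S2)} is entered. Any returned point has residual at most $\eps$ and lies within $3R$ of $x_0$. The number of stages is $O(1+\log_+(L_0R/\eps))$.
\end{lem}

\begin{proof}
Let $X_i=\{z:\|E_i(z)\|\le\mu_iR_i/4\}$. We show by induction that $\|c_i-x_i^*\|\le R_i$ and that $F\le0$ on $X_i$ when stage $i$ begins. The first property and strong monotonicity give
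\begin{equation}\label{e.Xi}
\|z-c_i\|\le\tfrac54R_i\quad\text{and}\quad q_i(z)\le0\qquad(z\in X_i).
\end{equation}
So both properties hold for $i=0$.

Assume them for $i$. Then $\min F\le0$ at the start of the stage, and (S4) maintains $\min F\le-\Lambda/4$. Suppose the stage ends, and index its iterations by $\ell$. We have $E_i(x)^T(x_i^*-x)\le-\mu_i\|x-x_i^*\|^2$ for all $x$. The failed test in (S4) and \eqref{e.phi} therefore give
\[
-\frac14\sum_\ell\lambda_\ell\le F^+(x_i^*)\le-\sum_\ell\lambda_\ell\frac{\|x_\ell-x_i^*\|^2}{R_i^2}.
\]
By convexity, $\|c_{i+1}-x_i^*\|\le R_{i+1}$, and \eqref{e.res} yields $\|c_{i+1}-x_{i+1}^*\|\le R_{i+1}$. For $z\in X_{i+1}$, \eqref{e.Xi} now gives $\|E_i(z)\|\le(\frac9{64}+\frac5{64})\mu_iR_i$. Thus $X_{i+1}\subset X_i$.

For $z\in X_i$ and any $x$,
\[
E_i(x)^T(z-x)\le\|E_i(z)\|\,\|z-x\|-\mu_i\|z-x\|^2\le\mu_iR_i^2/64 .
\]
Each accepted iteration therefore raises $F(z)$ by at most $3\lambda/32$. By convexity, the function formed in (S5) has value at most $\frac12(\frac3{32}-\frac14)\Lambda+\frac1{16}\Lambda\le0$ at $z$. This completes the induction.

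Since $x_i^*\in X_0$, we get $\|x_i^*-x_0\|\le\frac54R$ and $\|E(x_i^*)\|\le\frac32\mu_0R=\frac34\eps$. Hence $\|E(c_i)\|\le\frac34\eps+2^{1-i}L_0R$, and the remaining claims follow.
\end{proof}

Call a positive definite matrix $H$ a \emph{majorant} of $F$ if $\nabla^2F\preceq H$ almost everywhere. Define
\[
\cP(F,H)=\log\int e^{-F}+\frac12\log\det\frac{H}{2\pi}.
\]
Since $F(z)\le\min F+\frac12\|z-\hat z\|_H^2$, we have $\cP(F,H)\ge-\min F$. The majorant appears only in the analysis, so it may depend on the unknown subspaces. The next lemma shows that $\cP$ falls by a constant once $H$ is large along the residual \emph{difference}.

\begin{lem}[One iteration of Algorithm 1]\label{l.step}
Let $H$ be a majorant of $F$. Put $a=\eta g$, $\bar a=\eta\bar g$ and $v=\bar a-a$. Then $H^+=H+\gamma(aa^T+\bar a\bar a^T)+\nu R_i^{-2}I$ is a majorant of $F^+$, and
\[
\cP(F^+,H^+)-\cP(F,H)\le-9\nu+\frac\gamma4\|v\|_{H^{-1}}^2\le241\nu .
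\]
\end{lem}

\begin{proof}
The first claim follows from $\phi''\le1$. Let $Z$ have density proportional to $e^{-F}$. Put
\[
Y=a^T(Z-x),\qquad \bar Y=\bar a^T(Z-\bar x),\qquad W=\phi(Y)+\phi(\bar Y).
\]
Both $Y$ and $\bar Y$ have variance at most $\rho^2$. Their means are $0$ and $\beta=\bar a^T(x-\bar x)$, with $|\beta|\le\rho^2/16$. By (F1) of the appendix, their $p$th absolute moments are at most $e\,p!\,(1.01\rho)^p$. With \eqref{e.phi} this gives
\begin{gather*}
\Ex W\ge2\beta+\tfrac12\big(\|a\|_\Sigma^2+\|\bar a\|_\Sigma^2\big)-0.011\rho^2,\\
\log\Ex e^{-\gamma W}\le-\gamma\Ex W+e\sum_{p\ge2}(6.06\gamma\rho)^p\le-\gamma\Ex W+0.01\gamma\rho^2 .
\end{gather*}
The two rank-one terms raise $\frac12\log\det H$ by at most $\frac\gamma2(\|a\|_{H^{-1}}^2+\|\bar a\|_{H^{-1}}^2)$. By (F2), $D=\Sigma-H^{-1}$ is positive semidefinite, so $\|a\|_D^2+\|\bar a\|_D^2\ge\frac12\|v\|_D^2$. Adding the two $\phi$-terms therefore changes $\cP$ by at most
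\begin{equation}\label{e.change}
-\gamma\Big(2\beta+\frac14\|v\|_\Sigma^2-0.021\rho^2\Big)+\frac\gamma4\|v\|_{H^{-1}}^2 .
\end{equation}
Since $\max\{\|a\|_\Sigma,\|\bar a\|_\Sigma\}=\rho$,
\[
2\beta=\frac\rho8\,\frac{\bar a^T\Sigma a}{\|a\|_\Sigma}\ge\frac\rho8\big(\|a\|_\Sigma-\|v\|_\Sigma\big)\ge\frac\rho8\big(\rho-2\|v\|_\Sigma\big).
\]
Completing the square gives $2\beta+\frac14\|v\|_\Sigma^2\ge\rho^2/16$. So the first term of \eqref{e.change} is at most $-0.04\gamma\rho^2=-10\nu$.

Next add $\frac t2\|z-c_i\|^2$ to the function and $tI$ to its majorant. Denote the resulting covariance and majorant by $\Sigma_t$ and $H_t$. The derivative of $\cP$ in $t$ is at most $\frac12\tr(H_t^{-1}-\Sigma_t)$, which is nonpositive by (F2). Thus $q_i$ raises $\cP$ by at most $\nu$. The last inequality of the lemma follows from $\|v\|_{H^{-1}}\le\|v\|_\Sigma\le2\rho$.
\end{proof}

For Algorithm 2, let $x^\sharp$ be the zero of $A$ and put $d_U(x)=\dist(x-x^\sharp,U)$. Let $V$, of dimension at most $k$, satisfy \eqref{e.width} with $\sigma=\tau$.

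\begin{lem}[One iteration of Algorithm 2]\label{l.sparse}
{\rm(i)} If {\rm(S3)} moves $x$ to $x^+$, then
\[
d_U(x)\ge\alpha\zeta/2,\qquad d_U(x^+)\le(1-\alpha/8)\,d_U(x),\qquad \|x^+-x\|\le3d_U(x).
\]
{\rm(ii)} In {\rm(S4)}, $d\perp U$ and $\dist(d,V)^2\le1/(16K)$.
\end{lem}

\begin{proof}
Let $\hat x$ be the unique point of $x+U$ with $A(\hat x)\perp U$, and put $G(x)=A(\hat x)$. By \eqref{e.solve} and strong monotonicity, $\|\tilde x-\hat x\|\le\delta/\kappa$. Hence
\begin{equation}\label{e.err}
\|A(\tilde x)-G(x)\|\le\delta,\qquad\|g-G(x)\|\le2\delta .
\end{equation}
For two points $x,x'$, put $\Delta=G(x')-G(x)$ and $s=\hat x'-\hat x$. Then $\Delta=s+y/\tau$ for a secant pair $(s,y)$. As $\Delta\perp U$, we have $\Delta^T(x'-x)=\Delta^Ts=\|s\|^2+y^Ts/\tau$. This quantity bounds both $\|s\|^2$ and, by \eqref{e.width}, $\dist(y/\tau,V)^2$. Therefore
\begin{equation}\label{e.G}
\|P_U^\perp(x'-x)\|^2\le\|s\|^2\le\Delta^T(x'-x),\qquad \dist(\Delta,V)^2\le4\Delta^T(x'-x).
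\end{equation}

(i) Since $G(x^\sharp)=0$, \eqref{e.err} and \eqref{e.G} give
\[
\bar g^T(\bar x-x^\sharp)\ge d_U(\bar x)^2-2\delta d_U(\bar x)\ge\tfrac12d_U(\bar x)^2-2\delta^2 .
\]
Using $g,\bar g\perp U$ and $\|g\|>\zeta$, we obtain
\begin{align*}
d_U(x-\alpha\bar g)^2&=d_U(x)^2-2\alpha\bar g^T(\bar x-x^\sharp)+\alpha^2\big(\|\bar g-g\|^2-\|g\|^2\big)\\
&\le d_U(x)^2-\alpha d_U(\bar x)^2-\tfrac12\alpha^2\|g\|^2\le(1-\alpha/2)\,d_U(x)^2 .
\end{align*}
The last step uses $d_U(x)^2\le2d_U(\bar x)^2+2\alpha^2\|g\|^2$. In particular $\alpha\zeta<\alpha\|g\|\le\sqrt2\,d_U(x)$. The rounding error is thus at most $\delta\le\alpha d_U(x)/8$, and (i) follows.

(ii) Let $h=\|\bar g-g\|>\|g\|/2>\zeta/2$ and $\Delta=G(\bar x)-G(x)$. Then $\|\bar g-g-\Delta\|\le4\delta\le\alpha h$. By \eqref{e.G},
$\dist(\Delta,V)^2\le4(1+\alpha)h\cdot2\alpha h\le9\alpha h^2$.
Hence $\dist(d,V)\le3\sqrt\alpha+\alpha\le4\sqrt\alpha$.
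\end{proof}

\section{Required assumptions for convergence rates}\label{s.ass}

The bounds below need nothing beyond monotonicity, Lipschitz continuity and solvability. They improve on $O(LR/\eps)$ when the widths decay. The following rules show when this happens. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

\begin{prop}\label{p.width}
\begin{enumerate}
\item[\rm(i)] If $E$ is affine with matrix $J$, then $L_k\le\sigma_{k+1}(J)\le2L_k$.
\item[\rm(ii)] If $E=\nabla f$ with $0\preceq\nabla^2f\preceq M$, then $L_k\le\sigma_{k+1}(M)$.
\item[\rm(iii)] If $E(x)=M^TG(Mx)$ with $G$ monotone and $1$-Lipschitz, then $L_k\le\sigma_1(M)\sigma_{k+1}(M)$.
\item[\rm(iv)] For monotone $E$ and $E'$, $L_{j+k}(E+E')\le L_j(E)+L_k(E')$.
\end{enumerate}
\end{prop}

\begin{proof}
For the upper bounds in (i)--(iii), let $V$ be spanned by $k$ leading left singular vectors of $J$, $M$ and $M^T$, respectively. Cases (i) and (iii) are then immediate. In (ii), $y=Hs$ with $0\preceq H\preceq M$. So every unit vector $u\perp V$ satisfies $(u^Ty)^2\le(u^THu)(s^THs)\le\sigma_{k+1}(M)\,y^Ts$.

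For the other bound in (i), take $V$ attaining $L_k$. The span of $k+1$ leading right singular vectors contains some $s\ne0$ with $Js\perp V$, and \eqref{e.width} gives $\|Js\|\le2L_k\|s\|$. For (iv), add the subspaces and use $(a+a')^2\le(\sigma+\sigma')(a^2/\sigma+a'^2/\sigma')$.
\end{proof}

\section{Convergence rate and complexity}

\subsection{The upper bound}

\begin{thm}\label{t.upper}
Algorithm 1 returns a point with $\|E(x)\|\le\eps$ after $O(1+\cC)$ evaluations.
\end{thm}

\begin{proof}
Fix $\tau>0$ and put
\[
\tau_i=(9/8)^{i/2}\tau,\qquad N_i=10^{13}(1+\tau_i/\mu_i),\qquad w_i=\nu N_i/R_i^2 .
\]
Then $w_0\le4^iw_i\le16^iw_0$. Call an accepted iteration of stage $i$ \emph{late} if at least $N_i$ accepted iterations precede it in that stage, and \emph{early} otherwise. By Lemma~\ref{l.stage}, there are $O(1+\cD(\tau)+\tau R/\eps)$ stages. Since $\tau_i/\mu_i$ decays geometrically, the same bound holds for the number of early iterations. It remains to count the late ones.

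\smallskip
{\bf Step 1: Choice of the majorant.}
Let $\omega_r=L_{2^r-1}$, attained by a subspace $V_r$. Let $r_i$ be the least $r$ with $\omega_r\le\tau_i$, so $r_i\le r_0$. Let $\Pi_r$ project onto $V_r+V_{r+1}$, whose dimension is at most $3\cdot2^r$. Put
\[
M=\sum_{r<r_0}\beta_r\Pi_r,\qquad \beta_r=w_0\,2^{r_0-r}(\omega_r/\tau)^{50}.
\]
Start with $H=\nu R^{-2}I$. Update it as in Lemma~\ref{l.step} at accepted iterations, and divide it by $4$ in (S5). Just before the first late iteration of the run, add $4^{-i}M$, where $i$ is the current stage. Then $H$ is always a majorant of $F$. At every late iteration of a stage $i$, $F$ is $w_i$-strongly convex and $H\succeq w_iI+4^{-i}M$.

Let $\cQ=\cP(F,H)-\Lambda/16$. Initially $\cQ=\nu$, and $\cQ\ge0$ throughout by Lemma~\ref{l.stage}. A change of stage leaves $\cQ$ unchanged, because it multiplies $\int e^{-F}$ by $2^ne^{-\Lambda/16}$, multiplies $\det H$ by $4^{-n}$, and resets $\Lambda$.

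By subadditivity of $\log\det(I+\cdot)$, the insertion of $M$ raises $\cQ$ by at most
\begin{equation}\label{e.insert}
\frac12\log\det\Big(I+\frac M{w_0}\Big)\le\frac32\sum_{r<r_0}2^r\log\Big(1+\frac{\beta_r}{w_0}\Big)=O\big(k(\tau)+\cD(\tau)\big),
\end{equation}
where $k(\tau)=\#\{j:L_j>\tau\}$. Here we used that, for $r_0\ge1$,
\[
\sum_{r<r_0}2^r(r_0-r+1)\le3\cdot2^{r_0}\le6k(\tau),\qquad \sum_{r<r_0}2^r\log\frac{\omega_r}\tau\le2\cD(\tau).
\]
The second estimate holds because $L_j\ge\omega_r$ for $\lfloor2^{r-1}\rfloor\le j<2^r$.

\smallskip
{\bf Step 2: Each late iteration lowers $\cQ$ by at least $8\nu$.}
If $\lambda\ge4000\nu$, the change is at most $241\nu-\lambda/16\le-9\nu$. Otherwise
\[
\eta(\mu_i+\tau_i)\le\theta w_i,\qquad\theta=4\cdot10^{-6}.
\]
Let $s=\bar x-x$ and $y=E(\bar x)-E(x)$, so that $v=\eta(y+\mu_is)$. Since $\|s\|_{\Sigma^{-1}}=\rho/16$, we have $\eta y^Ts\le v^Ts\le\frac12$. By (F2), also $\|s\|^2\le1/(2w_i)$. Now \eqref{e.width} gives
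\[
\dist(\eta y,V_r)^2\le\theta w_i\max\{1,\omega_r/\tau_i\}^2,\qquad\|\eta\mu_is\|^2\le\theta w_i .
\]
As $V_0=\{0\}$, we can write $v=v'+\sum_{r<r_i}v_r$ with
\[
v_r=(P_{V_{r+1}}-P_{V_r})\eta y,\qquad v'=P_{V_{r_i}}^\perp\eta y+\eta\mu_is .
\]
Here $v_r$ lies in the range of $\Pi_r$, $\|v_r\|^2\le4\theta w_i(\omega_r/\tau)^2$ and $\|v'\|^2\le4\theta w_i$. For $r<r_i$ we have $\omega_r/\tau>(9/8)^{i/2}$. Since $(9/8)^{24}>16$, this implies $4^iw_i\le w_0(\omega_r/\tau)^{48}$. The Cauchy--Schwarz inequality gives
\[
\|v\|_{H^{-1}}^2\le\frac{\|v'\|^2}{w_i}+\sum_{r<r_i}\frac{4^i\|v_r\|^2}{\beta_r}\le4\theta+4\theta\sum_{r<r_0}2^{r-r_0}\le8\theta .
\]
As $2\gamma\theta<\nu$, Lemma~\ref{l.step} proves the claim.

\smallskip
{\bf Step 3: Counting.}
An early iteration raises $\cQ$ by at most $241\nu$. By \eqref{e.insert} and $\cQ\ge0$, there are $O(1+\tau R/\eps+\cD(\tau)+k(\tau))$ late iterations. Each accepted iteration uses two evaluations, and each stage uses at most three more. Finally replace $\tau$ by $e\tau$ and use $\cD(e\tau)+k(e\tau)\le\cD(\tau)$.
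\end{proof}

\subsection{The lower bound}

\begin{thm}\label{t.lower}
Let $\bar L_0\ge\bar L_1\ge\dots\ge\bar L_n=0$, and let $\bar\cC$ be given by \eqref{e.C} for this sequence. For every deterministic method there is a monotone $E$ on $\Rz^n$, with $L_j(E)\le\bar L_j$ for all $j$ and a zero within $R$ of $x_0$, on which at least $(1+\bar\cC)/39$ evaluations are needed to observe a residual of norm at most $\eps$.
\end{thm}

\begin{proof}
Take $x_0=0$. If $\bar L_0<17\eps/R$, then $\bar\cC\le17$ and there is nothing to prove. Otherwise let $k\ge1$ be maximal with $\bar L_{k-1}\ge\tau:=17k\eps/R$. Then $\bar L_k<2\tau$. Put
\[
n_j=1+\lfloor\log_{64}(\bar L_j/\tau)\rfloor\quad(0\le j<k),\qquad T=\sum_{j<k}n_j .
\]
Using $2\tau$ in \eqref{e.C} gives $\bar\cC\le34k+T\log64\le39T$. We construct $E$ so that the first $T$ residuals have norm greater than $\eps$.

\smallskip
{\bf Step 1: Construction.}
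Number the coordinates from $0$. Coordinate $j<k$ carries an interval $[b_j-h_j,b_j+h_j]$ and a weight $w_j$. Initially $b_j=0$, $h_j=R/\sqrt k$ and $w_j=\sqrt{\bar L_j}/2$. Let $x^t$ be the $t$th query. Among the coordinates used fewer than $n_j$ times, choose one that maximizes
\[
\Psi_j(x^t),\qquad \Psi_j(z)=w_j(|z_j-b_j|+h_j/2).
\]
Let $\varsigma\in\{-1,1\}$ be a sign of $x^t_j-b_j$, and define the affine function $\psi_t(z)=w_j(\varsigma(z_j-b_j)+h_j/2)$. Then replace $(b_j,h_j,w_j)$ by $(b_j-\frac34\varsigma h_j,\,h_j/4,\,w_j/2)$. The new interval lies in the old one, and $\psi_t\le0$ on it. With $m_0=0$, put
\[
m_t=\max\{0,\psi_1,\dots,\psi_t\},\qquad p_t=m_t-m_{t-1},\qquad E(z)=\sum_{t=1}^Tp_t(z)\nabla\psi_t .
\]
An update does not increase $\Psi_j$ at any point. Before the update, $\psi_t\le\Psi_j$ with equality at $x^t$. Hence $\psi_{t'}(x^t)\le\psi_t(x^t)$ and $p_{t'}(x^t)=0$ for $t'>t$. So $E(x^t)$ depends only on $\psi_1,\dots,\psi_t$, and the answers can be given online. The operator vanishes on the box $X=\{m_T=0\}$, which contains a point of norm at most $R$.

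\smallskip
{\bf Step 2: Widths.}
The functions $p_t$ and $m_t-\psi_t$ are nonnegative and have product zero. If $\Delta$ denotes the difference between two points, it follows that $\Delta p_t\,\Delta(m_t-\psi_t)\le0$. Thus every secant pair satisfies
\[
y^Ts=\sum_t\Delta p_t\,\Delta\psi_t\ge\sum_t\Delta p_t\,\Delta m_t\ge\frac12\sum_t(\Delta p_t)^2 .
\]
The squared weights used for coordinate $j$ sum to at most $\bar L_j/3$. By Cauchy--Schwarz, $\sum_{j<k}y_j^2/\bar L_j\le y^Ts$. Hence $E$ is monotone, and the span of the first $j$ coordinate vectors shows that $L_j(E)\le\bar L_j$.

\smallskip
{\bf Step 3: Residuals.}
By the choice of $n_j$, every use of a coordinate has $w_j\ge\sqrt\tau/2$ and $w_jh_j/2\ge\frac R4\sqrt{\tau/k}$. Let $x$ be one of the queries and $m=m_T(x)$, so $m\ge\frac R4\sqrt{\tau/k}$. The projection $z$ of $x$ onto $X$ changes each of the first $k$ coordinates by at most $2m/\sqrt\tau$. Thus $\|x-z\|\le2m\sqrt{k/\tau}$. Moreover,
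\[
E(x)^T(x-z)\ge\sum_tp_t(x)\psi_t(x)=\sum_tp_t(x)m_t(x)\ge m^2/2 .
\]
Therefore $\|E(x)\|\ge\frac m4\sqrt{\tau/k}\ge\tau R/(16k)>\eps$.
\end{proof}

\subsection{Optimal complexity with linear storage}

\begin{thm}\label{t.sketch}
Let $Q=2+LR/\eps$, and let $k\ge1$ satisfy $L_k\le LQ^{-16}$. There is a randomized method with input $x_0,R,\eps,L,k$ that, with probability at least $0.9$, returns a point with $\|E(x)\|\le\eps$ after $O(1+\cC)$ evaluations and stores $O(n+k^4Q^{10})$ numbers.
\end{thm}

\begin{proof}
Rescale so that $x_0=0$ and $L=R=1$. Put $B=\lceil Q\rceil$ and $\xi=Q^{-4}$, and note that $1+\cC=O(Q)$. If $Q$ is below a suitable absolute constant, or if $n<20(k^2+1)^2B/\xi^2$, Algorithm~1 already meets the storage bound. Otherwise we use the compressed method of Section~\ref{s.sketch}. We may now assume that $\eps$ is small, $B=O(1/\eps)$ and $\xi\le\eps^4$.

\smallskip
{\bf Step 1: A subspace that carries $E$.}
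Let $V_j$ attain $L_j$. Let $V$ be the span of $x^*$ and $V_0,\dots,V_k$, and put $P=P_V$. Then $\dim V\le k^2+1$. Every secant pair satisfies
\begin{equation}\label{e.inout}
\|(I-P)y\|\le2\xi^2\|s\|,\qquad\text{and}\qquad\|y\|\le5\xi\|s\|\ \text{ if }s\perp V .
\end{equation}
The first bound follows from \eqref{e.width} and $L_k\le\xi^4$. For the second we may assume that $E$ is smooth, since mollification preserves monotonicity, the Lipschitz constant and the first bound. Let $J$ be a Jacobian and $H=J+J^T$, so $0\preceq H\preceq2I$. For a unit vector $u\perp V$ we have $\|J^Tu\|\le2\xi^2$. Hence $\|Hu\|^2\le2u^THu\le8\xi^2$ and $\|Ju\|\le5\xi$. Integration along $s$ gives the claim.

\smallskip
{\bf Step 2: The sketch.}
Two given coordinates share a block with probability at most $B/n$. Averaging over the signs gives $\Ex\,(u^T(S^TS-I)u')^2\le2B/n$ for unit vectors $u,u'$. Sum over pairs from an orthonormal basis of $V$ and apply Markov's inequality. With probability at least $0.9$,
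\begin{equation}\label{e.embed}
\|P(S^TS-I)P\|\le\xi .
\end{equation}
Assume \eqref{e.embed}. In particular, $\frac12\|u\|\le\|Su\|\le2\|u\|$ for $u\in V$.

\smallskip
{\bf Step 3: The widths are preserved.}
A secant pair of $\widetilde E$ has the form $(\tilde s,Sy)$, where $(s,y)$ is a secant pair of $E$ and $s=S^T\tilde s$. Here $\|s\|\le\sqrt B\|\tilde s\|$ and $\|Ps\|\le2\|\tilde s\|$. Let $(Ps,y')$ be the secant pair of $E$ with the same base point. By \eqref{e.inout},
\[
\|y-y'\|\le5\xi\sqrt B\,\|\tilde s\|,\qquad\|(I-P)y'\|\le4\xi^2\|\tilde s\| .
\]
Consequently, for $j\le k$,
\[
\dist(Sy,SV_j)\le2\dist(y',V_j)+O(\eps)\|\tilde s\|,\qquad y'^TPs\le(Sy)^T\tilde s+O(\eps)\|\tilde s\|^2 .
\]
Applying \eqref{e.width} to $(Ps,y')$ gives $L_j(\widetilde E)\le C(L_j+\eps)$ with an absolute constant $C$. After enlarging $C$, this also holds for $j>k$, because $L_k\le\eps$. Using $C(\tau+\eps)$ in place of $\tau$ in \eqref{e.C}, we see that the bound of Theorem~\ref{t.upper} for the compressed problem is $O(1+\cC)$.

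\smallskip
{\bf Step 4: Correctness.}
Let $z'=Sx^*$, so $\|z'\|\le2$. The vector $S^Tz'-x^*$ has norm at most $B+1$, and its component in $V$ has norm at most $\xi$. By \eqref{e.inout}, $\|\widetilde E(z')\|=O(\xi B^{3/2})=O(\eps^2)$. The compressed run has $\mu_0=\eps/24$. So \eqref{e.res} shows that its first regularized zero has norm at most $3$, which is all that Lemma~\ref{l.stage} and Theorem~\ref{t.upper} require.

We obtain $z$ with $\|z\|\le9$ and $\|Sr\|\le\eps/4$, where $r=E(S^Tz)$. Since $E(x^*)=0$, \eqref{e.inout} gives $\|(I-P)r\|=O(\xi^2\sqrt B)$. Hence
\[
\|r\|\le2\|SPr\|+\|(I-P)r\|\le\eps/2+O(\xi^2B)\le\eps .
\]
The method stores $S$ and $O(Q)$ vectors of length $\lceil n/B\rceil$, which is $O(n)$ numbers.
\end{proof}

\begin{cor}\label{c.risk}
If $L_j\le L(j+1)^{-1/p}$ for some $p>0$, then $O_p(Q^{p/(p+1)})$ evaluations and $O(n)+Q^{O_p(1)}$ stored numbers suffice, with probability at least $0.9$. In particular, let
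\[
\Phi(u,v)=\frac1m\sum_{i=1}^m\varphi_i(a_i^Tu,\,b_i^Tv),\qquad\|a_i\|,\|b_i\|\le1,
\]
where each $\varphi_i$ is convex--concave with $1$-Lipschitz gradient. Then $O(1+(R/\eps)^{2/3})$ evaluations of $E$ suffice, for all $m$ and $n$.
\end{cor}

\begin{proof}
We have $\cD(\tau)\le(L/\tau)^p/p$. Take $\tau=LQ^{-1/(p+1)}$ in \eqref{e.C} and $k=\lceil Q^{16p}\rceil$ in Theorem~\ref{t.sketch}. In the example, Proposition~\ref{p.width}(iii) applies to the matrix $M$ with rows $(a_i^T,0)/\sqrt m$ and $(0,b_i^T)/\sqrt m$. Since $\|M\|\le1$ and $\|M\|_F^2\le2$, we get $L_j\le\sqrt{2/(j+1)}$.
\end{proof}

\subsection{Stiff directions with linear storage}

Theorem~\ref{t.sketch} needs widths that eventually become very small. Algorithm~2 does not. Its analysis rests on the fact that few sparse vectors suffice, although each retains only a small part of the direction from which it was formed.

\begin{lem}\label{l.count}
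Step {\rm(S4)} of Algorithm 2 is executed fewer than $K$ times in the whole run.
\end{lem}

\begin{proof}
Suppose it is executed $K$ times, with vectors $d_t$ and $b_t$. Before rounding, the retained part of $d_t$ has squared norm at least $\max\{1/K,1/n\}$. Rounding changes it by at most $1/(2\sqrt n)$, hence by at most half its norm, and does not enlarge its support. Therefore $(b_t^Td_t)^2\ge\|b_t\|^2/(2K)>0$.

By Lemma~\ref{l.sparse}(ii), $d_t$ is orthogonal to $b_1,\dots,b_{t-1}$. So the $b_t$ are independent. Let $u_1,\dots,u_K$ be their Gram--Schmidt orthonormalization. The matrix $M=(u_s^Td_t)_{s,t}$ is triangular, and its squared diagonal entries are at least $1/(2K)$.

The columns of $M$ have norm at most $1$, so $\sum_j\sigma_j(M)^2\le K$. Replacing each $d_t$ by $P_Vd_t$ gives a matrix of rank at most $k$. By Lemma~\ref{l.sparse}(ii), it follows that $\sum_{j>k}\sigma_j(M)^2\le K/(16K)$. Apply the arithmetic--geometric mean inequality to the first $k$ and the last $K-k$ singular values:
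\[
(2K)^{-K}\le(\det M)^2\le\Big(\frac Kk\Big)^k\Big(\frac K{K-k}\Big)^{K-k}(16K)^{-(K-k)}\le2^K(16K)^{-(K-k)} .
\]
With $u=K/k$, this says $4^u\le16ku$. But $2^u\ge16k$ and $2^u>u$, a contradiction.
\end{proof}

\begin{thm}\label{t.sparse}
Let $\Gamma=2+kLR/\eps$, and recall that $K=O(k\log2k)$. Algorithm 2 returns a point with $\|E(x)\|\le\eps$ after
\[
O\Big(K^2\,\frac{\tau R}{\eps}\log^2\Gamma\Big)
\]
evaluations and stores $O(n\log(n\Gamma)+K^2\log^2\Gamma)$ bits. For $\tau=\max\{L_k,\eps/R\}$, the number of evaluations is $O(K^2(1+L_kR/\eps)\log^2\Gamma)$.
\end{thm}

\begin{proof}
{\bf Step 1: The centers.}
Let $J=(I+E/\tau)^{-1}$, so that $x^\sharp=J(c)$. Both $J$ and $I-J$ are nonexpansive. In (S5), \eqref{e.err} gives $\|A(\tilde x)\|\le\zeta+3\delta\le2\zeta$, and hence $\|\tilde x-J(c)\|\le2\zeta$. The centers thus follow the Halpern iteration (F3) with an error of at most $3\zeta$ per step. They stay within $3N\zeta\le R$ of the exact iterates, which lie within $R$ of $x^*$. Therefore $\|c-x^\sharp\|\le2R$ throughout. For $t=N$,
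\[
\|E(\tilde x)\|=\tau\|A(\tilde x)-\tilde x+c\|\le\tau\Big(4\zeta+3N\zeta+\frac{2R}{N+1}\Big)\le\eps .
\]

{\bf Step 2: The number of subspace solves.}
For each center, $d_U(x)$ starts at no more than $2R$ and does not increase when $U$ grows. By Lemma~\ref{l.sparse}(i), there are $O(K\log\Gamma)$ moves in (S3) per center. By Lemma~\ref{l.count}, there are $O(NK\log\Gamma)$ subspace solves in all.

The moves for one center have total length at most $48R/\alpha$. Also, \eqref{e.G} and the Lipschitz bound for $A$ give $\|G(x)\|\le\kappa^2d_U(x)$. Hence $c$, $x$, $\bar x$ and the outputs of the solves have norm at most $R\,\Gamma^{O(1)}$.

\smallskip
{\bf Step 3: One subspace solve.}
If $U=\{0\}$, one evaluation suffices. Otherwise consider $h(u)=P_UA(x+u)$ on $U$, in orthonormal coordinates. It is $1$-strongly monotone and $\kappa$-Lipschitz. Put $\varrho=\delta/(4\kappa^3)$. By Step~2, we can fix $R'=R\,\Gamma^{O(1)}$ in advance so that the zero $u^*$ of $h$ satisfies $\|u^*\|+\varrho\le R'$.

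Start with the ball of radius $R'$, and evaluate $h$ at the centroid $u$ of the current body. Stop if $\|h(u)\|\le\delta/\kappa$. Otherwise the unit vector $e=h(u)/\|h(u)\|$ satisfies
\[
e^T(u-u^*)\ge\|u-u^*\|/\kappa\ge4\varrho .
\]
Round $e$ to $e'$ with error at most $\varrho/(2R')$, and keep the half-space $\{z:e'^T(u-z)\ge0\}$. It contains the ball of radius $\varrho$ about $u^*$. By (F4), the solve ends after $O(K\log(R'/\varrho))=O(K\log\Gamma)$ evaluations. With Step~2, this proves the evaluation bound.

\smallskip
{\bf Step 4: Storage.}
The rounded normals determine the current body and take $O(K^2\log^2\Gamma)$ bits. The basis of $U$ has at most $\min\{K,n\}$ vectors, hence at most $2n$ nonzero entries. Each entry and its position take $O(\log2n)$ bits. The method also stores $t$, $c$, $x$ and the two rounded vectors in \eqref{e.solve} that define $g$ and $\bar g$. These take $O(n\log(n\Gamma))$ bits. Every other quantity is a function of these data.
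\end{proof}

\begin{cor}
Suppose that $\vartheta\dist(x,E^{-1}(0))\le\|E(x)\|$ for all $x$, with $\vartheta>0$ known. Then Algorithm~2 halves the residual of any starting point in $O(K^2(1+L_k/\vartheta)\log^2(2+kL/\vartheta))$ evaluations.
\end{cor}

\begin{proof}
Translate the starting point $x$ to the origin. Apply Theorem~\ref{t.sparse} with $R=\|E(x)\|/\vartheta$ and $\eps=\|E(x)\|/2$.
\end{proof}

\section{Conclusion}

The two features that motivate {\tt CG}-type methods, linear storage and a speed governed by the whole spectrum, can be combined on nonlinear monotone equations. The quantity $1+\cC$ gives the deterministic evaluation complexity up to an absolute factor. When the widths tend to zero, a randomized method attains it with storage linear in $n$. When only $k$ directions are stiff, a deterministic method with nearly linear storage replaces $L$ by $L_k$, at a cost polynomial in $k$ and in logarithms.

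These results concern evaluations and storage. The constants are large, the centroid computations are expensive, and no practical speedup is claimed. The lower bound covers deterministic methods for general monotone equations. We do not know whether the factor $k^2$ in Theorem~\ref{t.sparse} is necessary. Both storage-saving methods act on individual coordinates, and it remains open whether two- or three-term recurrences like those of \cite{KSB}, with unrestricted coefficients, can achieve the same.

\appendix
\section{Appendix: Classical results}

\begin{enumerate}
\item[(F1)] Linear images of log-concave random vectors are log-concave. A centered real log-concave variable $Y$ with $\Ex Y^2\le1$ satisfies $\Pr(|Y|>t)\le e^{1-t}$ \cite[Section~5]{LV}. Hence $\Ex|Y|^p\le e\,p!$ for integers $p\ge1$.
\item[(F2)] Let $F$ have a Lipschitz gradient and $wI\preceq\nabla^2F\preceq H$ almost everywhere, with $w>0$. The covariance $\Sigma$ of the density proportional to $e^{-F}$ satisfies $H^{-1}\preceq\Sigma\preceq w^{-1}I$. The upper bound is due to Brascamp and Lieb \cite{BL}. The lower bound is the Cram\'er--Rao inequality. It follows by Cauchy--Schwarz from $\Ex[\nabla F(Z)(Z-\Ex Z)^T]=I$ and $\Ex[\nabla F\nabla F^T]=\Ex\nabla^2F\preceq H$.
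\item[(F3)] If $J$ is nonexpansive with fixed point $x^*$ and $c_{t+1}=\frac1{t+2}c_0+\frac{t+1}{t+2}J(c_t)$, then $\|c_t-J(c_t)\|\le2\|c_0-x^*\|/(t+1)$ \cite{Lie}.
\item[(F4)] A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume \cite{Gru}.
\end{enumerate}

\end{document}
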